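# Testing for Independent Components Over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Generalized independent component analysis (ICA) seeks an invertible transformation that makes the $n$ components of a $q$-ary random vector as independent as possible. Its algorithms take the $N=q^n$ word probabilities as input. In this work we ask how many samples are needed to tell whether independent components exist at all. For every fixed $q$, we show that $\Theta(N/(\varepsilon^2\log N))$ samples are necessary and sufficient to test this at a small total variation distance $\varepsilon\ge N^{-1/25}$. Although the hypothesis has only $O(\log N)$ real parameters, it is therefore as hard to test as any label-invariant property. We further show that estimating Barlow's minimal redundancy within $\delta$ takes $\Theta(N/\delta^2)$ samples, and that solving Barlow's problem on the empirical distribution is wasteful by a factor of $\log N$. The testing bound rests on the moment indeterminacy of the lognormal law and on a rigidity property of sums of independent variables.

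## I. Introduction

Independent Component Analysis (ICA) describes an observed vector as a mixture of independent sources. Over a finite alphabet, the mixture is usually assumed to have a known form, such as a linear map over a finite field.

Painsky, Rosset and Feder [1] remove this assumption and allow any permutation of the words. For binary vectors they find independent components, when these exist, in $O(N\log N)$ operations. When none exist, they minimize the remaining redundancy. They point out that the first algorithm needs accurate probabilities, and they run the minimization on estimated ones.

In this work we ask what a sample can reveal about these two outcomes. Can we verify that independent components exist? Can we measure how much redundancy the best transformation leaves? We answer both questions up to constant factors.

Section II reviews earlier work. Section III states the results and proves the upper bounds. Section IV develops two tools for building indistinguishable distributions, and Section V uses them to prove the lower bounds. Section VI gives consequences for source separation and source coding.

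## II. Previous Work

Barlow, Kaushal and Mitchison [2] proposed minimizing the sum of marginal entropies over invertible codes. Exact and approximate algorithms appear in [1]. The same authors later showed that the minimal redundancy of $n$ bits is bounded on average over the simplex, but is $\Theta(n)$ in the worst case [3]. We reuse their worst-case example, which has one heavy word. Linear mixtures are treated in [4], [5]. To our knowledge, the sample complexity of the two questions above has not been studied.

Independence of the *given* components can be tested with $\Theta(\sqrt N/\varepsilon^2)$ samples [6], [7]. Canonne and Wimmer [8] test identity when the distribution is promised to be a relabeling of a known one. In our problem, the existence of a suitable relabeling is the hypothesis being tested.

A second line of work concerns label-invariant properties. Raskhodnikova et al. [9] obtained nearly linear lower bounds by matching moments. Valiant and Valiant [10] established the order $N/\log N$ for entropy and support size, through a central limit theorem which we also use. Entropy can be estimated within $\delta\le 1$ from $O(N/(\delta\log N)+\log^2N/\delta^2)$ samples [11], [12]. Han, Jiao and Weissman [13] estimate the sorted probabilities within $\varepsilon$ in $\ell_1$ from $O(N/(\varepsilon^2\log N))$ samples, for $\varepsilon$ in our range. The same order governs estimation of the distance to uniformity [14].

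The upper bound in Theorem 1 thus follows from [13]. Its lower bound does not follow from these works. They are free to design both distributions of a hard pair, whereas one of ours must be exactly a product and the other far from every relabeled product. Theorem 2 needs a stronger metric than $\ell_1$, since moving mass $\varepsilon$ can change the minimal redundancy by order $n\varepsilon$.

We borrow three further ideas. Stieltjes observed that the lognormal law is not determined by its moments (see [15]). Ingham [16] built rapidly decaying band-limited functions as infinite products. Wasserstein deconvolution with a band-limited kernel is analyzed in [17].

## III. Generalized ICA From Samples

We fix $q\ge2$ and let $n$ grow. A *word* is an element of $\{0,\dots,q-1\}^n$, and $N=q^n$. Logarithms are natural. Implied constants, and positive constants denoted by $c$, depend only on $q$.

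The uniform distribution on words is $U$, and $\|f\|_r=(\mathbb E_U|f|^r)^{1/r}$. The *weight* of a word under a distribution $p$ is $w(y)=Np(y)$. The $M$ *midpoint quantiles* of a law are its quantiles of orders $(j-\frac12)/M$, $j=1,\dots,M$.

### A. Problem Formulation

For $\underline X\sim p$ and $\underline Y=g(\underline X)$, define

$$L(p)=\min_g\sum_{i=1}^nH(Y_i),\qquad C^*(p)=L(p)-H(p),$$

where $g$ ranges over all permutations of the words. Thus $C^*(p)$ is the minimal total correlation, or *minimal redundancy*. We call $p$ *factorial* if $C^*(p)=0$, that is, if $p$ is a relabeling of a product distribution.

We observe $m$ independent samples from $p$. An *$\varepsilon$-test* accepts when $p$ is factorial, and rejects when $p$ is at total variation distance at least $\varepsilon$ from every factorial distribution. A *$\delta$-estimator* returns $C^*(p)$ within $\pm\delta$ for every $p$. Each must succeed with probability at least $2/3$. We place no limit on computation.

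For every $q\ge 2$ there are $\varepsilon_0>0$ and $n_0$ such that the following hold for $n\ge n_0$.

**Theorem 1.** *For $N^{-1/25}\le\varepsilon\le\varepsilon_0$, the least sample size of an $\varepsilon$-test is*
$$\Theta\!\left(\frac{N}{\varepsilon^2\log N}\right).$$

**Theorem 2.** *For $N^{-1/25}\le\delta\le\varepsilon_0\sqrt n$, the least sample size of a $\delta$-estimator is*
$$\Theta\!\left(\frac N{\delta^2}\right).$$

In the proofs we take the sample size to be Poisson with mean $\lambda N$. Such a sample size is within a factor of two of its mean with probability $1-o(1)$, so only constants are affected. The word counts $Z_y$ are then independent Poisson variables with means $\lambda w(y)$.

### B. Continuity of the Minimal Redundancy

Let us compare distributions through

$$d(p,p')=\min_g\big\|\sqrt w-\sqrt{w'\circ g}\big\|_4 .$$

The minimum is attained by sorting both lists of weights. By the Cauchy–Schwarz inequality, the total variation distance between the sorted distributions is at most $d(p,p')$.

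**Lemma 1.** *For all $p,p'$,*
$$|H(p)-H(p')|=O(d(p,p')),\qquad |L(p)-L(p')|=O(\sqrt n\,d(p,p')).$$

**Proof.** For a distribution $p$ with marginals $\pi_i$, put

$$T(y)=-\sum_i\log\pi_i(y_i) \tag{1}$$

on its support. We first show that some number $z$ satisfies

$$\|\sqrt w\,(T-z)\|_{4/3}=O(\sqrt n). \tag{2}$$

For a symbol $a$ and an integer $k\ge0$, let $I=\{i:k\le-\log\pi_i(a)<k+1\}$ and

$$T_{a,k}(y)=-\sum_{i\in I}\mathbf 1\{y_i=a\}\log\pi_i(a).$$

These functions sum to $T$ on the support. If $|I|\le k$, the triangle inequality gives $\|\sqrt w\,T_{a,k}\|_2\le k(k+1)e^{-k/2}$.

If $|I|>k$, let $\bar T=T_{a,k}-\mathbb E_UT_{a,k}$. Hoeffding's inequality gives $\|\bar T\|_8=O((k+1)\sqrt n)$. Let $A$ be the set of words with $y_i=a$ for at least $|I|/(2q)$ indices $i\in I$. Markov's inequality gives $p(A)\le2qe^{-k}$, and Chernoff's bound gives $U(A^c)\le e^{-k/(8q)}$. By Hölder's inequality on $A$ and on $A^c$,

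$$\|\sqrt w\,\bar T\|_{4/3}\le\big(p(A)^{1/2}+U(A^c)^{1/8}\big)\|\bar T\|_8=O\big((k+1)e^{-ck}\sqrt n\big).$$

Summing over $a$ and $k$ proves (2).

Now label $p$ optimally for $L$, and label $p'$ so that $\|\sqrt w-\sqrt{w'}\|_4=d(p,p')$. Let $w_t=(1-t)w+tw'$, and let $T_t$ be the corresponding function (1). For $0<t<1$, the sum of marginal entropies has derivative $\mathbb E_U[(w'-w)(T_t-z)]$, for any $z$. Moreover,

$$|w'-w|\le|\sqrt{w'}-\sqrt w|\,\sqrt{\frac{w_t}{t(1-t)}}.$$

Applying Hölder's inequality and (2), and integrating over $t$, we get $L(p')\le L(p)+O(\sqrt n\,d(p,p'))$. The reverse inequality follows by symmetry.

The entropy has derivative $-\mathbb E_U[(w'-w)\log w_t]$. Since $w^{2/3}|\log w|^{4/3}=O(1+w)$, we have $\|\sqrt{w_t}\log w_t\|_{4/3}=O(1)$, and the same argument applies. ∎

### C. Estimation via Gaussian Deconvolution

We now estimate $p$ in the metric $d$. Put $a_y=\sqrt{2\lambda w(y)}$. Given $Z_y$, let $V_y$ be the square root of a $\chi^2$ variable with $2Z_y+1$ degrees of freedom. By the classical representation of the noncentral $\chi^2$ law as a Poisson mixture, $V_y$ has the law of $|a_y+G_y|$, with $G_y$ standard normal. The counts thus become Gaussian observations, with no approximation.

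**Algorithm 1: Estimating the sorted probabilities**

1. Generate the variables $V_y$ independently from the counts, and set $t_0=\frac12\sqrt{\log N}$.
2. Call a distribution with values $a'_y=\sqrt{2\lambda w'(y)}$ *consistent* if
$$\int_{-t_0}^{t_0}\Big|\frac1N\sum_y\cos(ta'_y)-\frac{e^{t^2/2}}N\sum_y\cos(tV_y)\Big|^2dt\le N^{-2/3}$$
and the sorted lists $(a'_y)$ and $(V_y)$ differ by at most $2\sqrt{\log N}$ in every entry.
3. Return a consistent distribution $\hat p$, or $U$ if there is none.

**Lemma 2.** *If $\lambda\le N^{1/12}$, then $d(\hat p,p)=O(1/\sqrt{\lambda\log N})$ with probability $1-o(1)$, uniformly in $p$.*

**Proof.** We have $\mathbb E\cos(tV_y)=e^{-t^2/2}\cos(ta_y)$. For the true $p$, the integral in Step 2 therefore has mean at most $2t_0N^{-3/4}$. Also, $\max_y|G_y|\le2\sqrt{\log N}$ with probability $1-o(1)$. Hence $p$ is consistent with probability $1-o(1)$. It remains to compare two consistent distributions.

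Let $\alpha,\alpha'$ be the empirical laws of the $2N$ numbers $\pm a_y$ and $\pm a'_y$. Both have second moment $2\lambda$. Let $J$ have density proportional to $(\sin(x/6)/x)^6$. It has a finite fourth moment, and its characteristic function vanishes outside $[-1,1]$. Smooth $\alpha$ and $\alpha'$ by adding $J/t_0$. This moves each law by $O(1/t_0)$ in the Wasserstein distance $W_4$.

By Plancherel's identity, the smoothed densities differ by $O(N^{-1/3})$ in $L^2$. Use Cauchy–Schwarz on $[-N^{1/6},N^{1/6}]$ and Chebyshev's inequality outside it. This shows that they differ by $O(N^{-1/4})$ in $L^1$.

Now clip all values to $[-D,D]$, where $D=\sqrt{1+\lambda}\,\log^2N$. Clipping is 1-Lipschitz, so the clipped versions of $\alpha$ and $\alpha'$ are within

$$O(1/t_0)+O(DN^{-1/16})=O(1/t_0)$$

in $W_4$. The sorted coupling attains this distance. Clipping affects at most a fraction $4/\log^4N$ of the sorted pairs, and the entries of each such pair differ by at most $4\sqrt{\log N}$. These pairs add $O(1/\sqrt{\log N})$ to $W_4$. Therefore

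$$\sqrt{2\lambda}\,d(p,p')=W_4(\alpha,\alpha')=O(1/\sqrt{\log N}).\qquad∎$$

Both upper bounds follow. For Theorem 1, take $\lambda$ to be a large multiple of $1/(\varepsilon^2\log N)$, and accept if $\hat p$ is within $\varepsilon/2$ of a factorial distribution. For Theorem 2, return $C^*(\hat p)$. Its error is $O(\sqrt n/\sqrt{\lambda\log N})=O(\lambda^{-1/2})$, so $\lambda=O(\delta^{-2})$ suffices.

## IV. Indistinguishable Distributions

In this section and the next we assume that

$$1/n\le\lambda\le N^{2/25}. \tag{3}$$

Let $\psi_k(w)=e^{-\lambda w}(\lambda w)^k/k!$, and let $\mathcal F$ consist of all the functions $\psi_k$ and $\psi_k\psi_l$. Each is unimodal on $[0,\infty)$ and takes values in $[0,1]$, so its total variation is at most 2.

### A. Hiding a Perturbation

Define

$$\Lambda(u)=\frac{\sin6u}{\pi u}\prod_{j\ge1}\frac{\sin(b_ju)}{b_ju},\qquad b_j=\frac e{j^2}.$$

Since $\sum_j b_j<5$, the Fourier transform of $\Lambda$ is the indicator of $[-6,6]$ convolved with a probability law on $[-5,5]$. It equals 1 on $[-1,1]$ and vanishes outside $[-11,11]$.

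For $|\operatorname{Im}u|\le1$, the $j$th factor has modulus at most $e^{b_j}$, and at most $e^{b_j-1}$ when $j\le\sqrt{|u|}$. Together with Cauchy's estimates, this gives

$$|\Lambda(u)|+|\Lambda'(u)|+|\Lambda''(u)|=O\big(e^{-\sqrt{|u|}}\big),\qquad u\in\mathbb R. \tag{4}$$

Write $\Lambda_B(u)=B\Lambda(Bu)$. From now on $B=c_1\sqrt{\lambda n}$, where $c_1\ge1$ is a sufficiently large constant. In particular, $B\ge1$.

**Lemma 3.** *Let $\rho_0$ be a compactly supported signed measure of total variation $O(1)$, and let $\rho=\rho_0-\rho_0*\Lambda_B$. Then $\int d\rho=\int u^2d\rho=0$, and*
$$\int F(a+u^2)\,d\rho(u)=O(1/N)$$
*uniformly in $a\ge0$ and $F\in\mathcal F$.*

**Proof.** The Fourier transform of $\rho$ vanishes on $[-B,B]$. This gives the first claim, and also $\rho*\Lambda_{B/11}=0$.

Put $\Delta f=f-f*\Lambda_{B/11}$. As $\Lambda$ is even, $\int f\,d\rho=\int\Delta^nf\,d\rho$ for bounded continuous $f$. The operator $\Delta$ commutes with differentiation, and $\sup|\Delta f|\le(c_0/B)\sup|f'|$, where $c_0=11\int|u\Lambda(u)|\,du$. Hence

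$$\sup|\Delta^nf|\le(c_0/B)^n\sup|f^{(n)}|.$$

Take $f(u)=F(a+u^2)$. For complex $z$ we have $|e^{-z}z^k/k!|\le e^{|z|-\operatorname{Re}z}$. When $z=\lambda(a+(u+iv)^2)$, the exponent is at most $2\lambda v^2$. Therefore $|f(u+iv)|\le e^{4\lambda v^2}$. Cauchy's estimate with radius $\sqrt{n/(4\lambda)}$ gives $\sup|f^{(n)}|\le(2e\sqrt{\lambda n})^n$. If $c_1\ge2eqc_0$, then $\sup|\Delta^nf|\le q^{-n}$. ∎

### B. Comparing Two Lists of Weights

Call $p$ and $p'$ *indistinguishable* if, after a uniformly random relabeling of the words, the laws of their samples are at total variation distance $o(1)$.

Hard instances are often built by drawing the weights independently from a prior. That would destroy an exact product structure, so we compare two fixed lists.

**Lemma 4.** *Let $w$ be the weights of $p$, and let $w'$ agree with $w$ outside a set $\mathcal M$ of words. Let $\theta\in\{0,1\}$, $k_0=\lfloor\theta\lambda/n^2\rfloor$ and $k_1=\lceil\lambda n^7\rceil$. Assume the following, with all bounds uniform.*

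1. *On $\mathcal M$, both $w$ and $w'$ take values in $[\theta,n^5]$.*
2. *For each $k_0<k\le k_1$, at least $N^{1-o(1)}/k_1$ words outside $\mathcal M$ satisfy $k\le\lambda w(y)<k+1$.*
3. *For every $F\in\mathcal F$, and for $F(w)=w$,*
$$\Big|\sum_{y\in\mathcal M}\big(F(w'(y))-F(w(y))\big)\Big|\le N^{o(1)}.$$

*Then $p$ and $p'=w'/\sum_yw'(y)$ are indistinguishable.*

The proof is given in the Appendix.

## V. Lower Bounds on the Sample Size

### A. A Rigidity Property of Product Distributions

For a positive product distribution, the logarithm of the weight of a uniformly random word is a sum of independent variables, each with at most $q$ values. When such a sum is nearly Gaussian, its characteristic function may have peaks at high frequencies. We show that it cannot vanish next to a peak.

**Lemma 5.** *Let $S_n=\sum_i\xi_{n,i}$ be sums of independent variables, each taking at most $q$ values, and let $\phi_n$ be the characteristic function of $S_n$. Suppose that $S_n$ converges in law to a Gaussian. For any real sequence $t_n$, if $\liminf|\phi_n(t_n+1)|>0$, then $\liminf|\phi_n(t_n)|>0$.*

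**Proof.** Let $\zeta_j$ be the difference of two independent copies of $\xi_{n,j}$, and put $v_j(t)=\mathbb E(1-\cos t\zeta_j)\in[0,1]$. Then

$$|\phi_n(t)|^2=\prod_j(1-v_j(t)). \tag{5}$$

Since $2v_j(t)=\mathbb E|1-e^{it\zeta_j}|^2$, the triangle inequality gives

$$\sqrt{v_j(t_n)}\le\sqrt{v_j(t_n+1)}+\sqrt{v_j(1)}. \tag{6}$$

We claim that $\max_jv_j(1)\to0$. Choose a maximizing index $j=j(n)$. The variables $\zeta_j$ and $\sum_{l\ne j}\zeta_l$ are independent and symmetric. Each exceeds any level in absolute value with at most twice the probability that their sum does, so both are tight. Any subsequential limit of $\zeta_j$ is therefore a convolution factor of a Gaussian law. By Cramér's theorem [18], such a factor is Gaussian or constant. The limit is symmetric and has at most $q^2$ support points, so it is zero. This proves the claim.

Choose $b>0$ with $|\phi_n(t_n+1)|\ge b$ for large $n$. By (5), $v_j(t_n+1)\le1-b^2$, and both $\sum_jv_j(t_n+1)$ and $\sum_jv_j(1)$ are bounded. By (6), for large $n$ we have $v_j(t_n)\le1-b^2/2$, and $\sum_jv_j(t_n)$ is bounded. Consequently,

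$$|\phi_n(t_n)|^2\ge\exp\Big(-\frac2{b^2}\sum_jv_j(t_n)\Big)$$

is bounded away from zero. ∎

### B. Testing for Independent Components

The plan is to start from a product distribution with lognormal weights and add an oscillation that Lemma 5 forbids. Lemma 3 hides the oscillation, at the cost of a correction with a long tail. The lognormal tail is heavy enough to absorb that correction.

**Proof of the lower bound in Theorem 1.** Suppose that the bound fails for every choice of constants. Then there is a sequence of tests with $n\to\infty$, $N^{-1/25}\le\varepsilon\to0$ and $\lambda n\varepsilon^2\to0$. Increasing $\lambda$ to $1/n$ if necessary, we may assume (3). Put $\omega=\sqrt{B/\varepsilon}$. Since $B\varepsilon\to0$,

$$B/\omega\to0,\qquad\omega\varepsilon\to0. \tag{7}$$

*Step 1: the product distribution.* Let $\ell=\lceil\sqrt n\rceil$ and $\tau=(\ell(q^2-1)/12)^{-1/2}$, and define

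$$p(y)\propto\exp\Big(\tau\sum_{i=1}^\ell y_i+\tau\sum_{j=1}^{n-\ell-1}q^{-j}y_{\ell+j}\Big).$$

This is a product distribution which does not depend on $y_n$. Under $U$, the sum over $j$ is uniform on a grid in $[0,1)$ of mesh $q^{\ell+1-n}=N^{-1+o(1)}$.

Replace this sum by a uniform variable on $[0,1)$, and let $\mu$ be the density of the resulting weight. The replacement changes $\log w$ by at most $N^{-1+o(1)}$. It changes the distribution function of $w$ by at most the same order.

We use Richter's local limit theorem [19]. For a sum of $\ell$ i.i.d. bounded integer variables of span one, it states that the point probabilities are $1+o(1)$ times the Gaussian density with the same mean and variance, uniformly within $o(\ell^{1/6})$ standard deviations of the mean. Here $\log w=\tau\sum_{i\le\ell}(y_i-\frac{q-1}2)-\frac12+O(\tau)$. Let $\varphi$ be the normal density with mean $-\frac12$ and variance 1. Then

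$$\mu(w)=(1+o(1))\,\frac{\varphi(\log w)}w\qquad\text{uniformly for }n^{-8}\le w\le n^8. \tag{8}$$

*Step 2: the perturbation.* Let $\chi(x)=c_2(x-2)(1-(x-2)^2)^2$ on $[1,3]$, and $\chi=0$ elsewhere. Choose $c_2>0$ so that $|\chi|\le\varphi/4$. Notice that

$$\int\chi(x)\,dx=0,\qquad\int\chi(x)e^{ix}dx\ne0, \tag{9}$$

because $\chi$ is odd about 2 and has the sign of $\sin(x-2)$. Put

$$\Psi(w)=\omega^{-1}\chi(\log w)\sin(\omega\log w).$$

For $a\in[1,2]$, let $\Psi_a(u)=\Psi(a+u^2)\mathbf 1\{u>0\}$. It is supported in $[0,5]$, and $\int|\Psi_a'|=O(1)$. By (4),

$$|(\Psi_a'*\Lambda_B)(u)|=|(\Psi_a*\Lambda_B')(u)|=O\big((B/\omega)\,e^{-\sqrt{|u|}/2}\big).$$

Push the signed density $\Psi_a'-\Psi_a'*\Lambda_B$ forward by $u\mapsto a+u^2$, and average over $a\in[1,2]$. The result is $\Psi'-r$, where $r$ is supported in $[1,\infty)$. The averaging integrates out the Jacobian singularity $(w-a)^{-1/2}$, so

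$$|r(w)|=O\big((B/\omega)\,e^{-w^{1/4}/2}\big). \tag{10}$$

Let $R=n^5$. By (10), $\int_R^\infty(1+w)|r|\,dw=O(1/N)$. Define

$$\tilde r=r\,\mathbf 1_{[1,R]}+\Big(\int_R^\infty r\Big)\mathbf 1_{[1,2]}.$$

By Lemma 3, the function $\Psi'-\tilde r$ has integral zero, and

$$\int F\,(\Psi'-\tilde r)\,dw=O(1/N)\qquad\text{for }F\in\mathcal F\text{ and for }F(w)=w. \tag{11}$$

For $w\ge1$ we have $\varphi(\log w)/w\ge c\,e^{-w^{1/4}/2}$. Hence (7), (8) and (10) give $|\tilde r|\le o(1)\mu$ and $|\Psi'|\le(\frac14+o(1))\mu$. It follows that $\nu=\mu+\Psi'-\tilde r$ is a probability density.

Let $\mathcal M=\{y:y_n=0,\ 1\le w(y)\le R\}$. Define $w'$ by replacing the weights on $\mathcal M$ with the $|\mathcal M|$ midpoint quantiles of $\nu$ conditioned on $[1,R]$. The numbers of old and new weights of $\mathcal M$ in $[1,t]$ are within $N^{o(1)}$ of $\frac Nq\int_1^t\mu$ and $\frac Nq\int_1^t\nu$, uniformly in $t\le R$. Integration by parts gives, for every smooth $F$,

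$$\sum_{y\in\mathcal M}\big(F(w'(y))-F(w(y))\big)=\frac Nq\int F\,(\Psi'-\tilde r)\,dw+O\Big(N^{o(1)}\int_1^R|F'|\Big). \tag{12}$$

*Step 3: indistinguishability.* We apply Lemma 4 with $\theta=1$. Condition 1 holds by construction, and Condition 3 follows from (11) and (12).

For Condition 2, the interval $[k/\lambda,(k+1)/\lambda)$ lies in $[n^{-2},2n^7]$ and has logarithmic length at least $1/(k_1+1)$. By (8), it contains the weights of at least $N^{1-o(1)}/k_1$ words with $y_n\ne0$. Thus $p$ and $p'=w'/\sum_y w'(y)$ are indistinguishable.

*Step 4: distance from all factorial distributions.* By (8) and Scheffé's lemma, the density of $\log w$ under $\mu$ converges to $\varphi$ in $L^1$. Apply (12) to $F(w)=e^{it\log w}$, noting that $\omega\le N^{1/25}$ for large $n$ and that $\int|\tilde r|=o(1)$. Uniformly for $|t|\le\omega+1$,

$$\mathbb E_Ue^{it\log w'}=e^{-it/2-t^2/2}+\frac1q\int e^{itx}\chi(x)\cos(\omega x)\,dx+o(1).$$

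Since $\omega\to\infty$, the Riemann–Lebesgue lemma and (9) yield three facts:

- $\log w'$ converges in law to a Gaussian.
- Its characteristic function at $\omega$ tends to zero.
- Its characteristic function at $\omega+1$ tends to $\frac1{2q}\int\chi(x)e^{ix}dx\ne0$.

Suppose that, along a subsequence, $p'$ is within $\varepsilon$ of a factorial distribution. Perturbing its marginals slightly, we obtain a factorial distribution with positive weights $w''$ and $\mathbb E_U|w'-w''|=O(\varepsilon)$.

As $\log w'$ is tight and $\omega\varepsilon\to0$, we have $\omega(\log w''-\log w')\to0$ in probability under $U$. So $\log w''$ satisfies the same three facts. However, $\log w''$ is distributed as a sum of independent variables with at most $q$ values each. This contradicts Lemma 5.

For large $n$, the test must therefore accept every relabeling of $p$ and reject every relabeling of $p'$. This contradicts Step 3. ∎

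### C. Estimating the Minimal Redundancy

We first need an observation about the function $T$ in (1). Suppose that one word has probability at least $2/3$. Each summand of $T$ is then at most $\log\frac32$ at one symbol and at least $\log3$ at all others. To a symbol of probability zero we assign the value $\log 3$, which does not change $T$ on the support.

The Kolmogorov–Rogozin inequality [20] states that if each of $n$ independent variables lies in any interval of length $\frac12$ with probability at most $1-1/q$, then their sum does so with probability $O(\sqrt{q/n})$. Hence

$$U(x\le T\le x+s)=O\big((1+s)/\sqrt n\big)\qquad\text{for all }x\text{ and all }s\ge0. \tag{13}$$

Moreover, Gibbs' inequality applied to each marginal gives

$$L(\tilde p)\le\sum_y\tilde p(y)T(y) \tag{14}$$

for every $\tilde p$ whose support lies in that of $p$.

**Proof of the lower bound in Theorem 2.** If the bound fails for every choice of constants, there is a sequence of estimators with $n\to\infty$, $\delta^2/n\to0$ and $\lambda\delta^2\to0$. Again we may assume (3). It suffices to find indistinguishable $p,p'$ with $C^*(p)-C^*(p')\ge c/\sqrt\lambda$.

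Let $M=2\lfloor N/1000\rfloor$, and let $\gamma(u)=\frac B4e^{-\sqrt{B|u-1|}}$. This is a probability density with second moment at most 121. Its $M$ midpoint quantiles $u_j$ are $O(n^2)$ in absolute value. They satisfy

$$\sum_ju_j^2=M\int u^2\gamma(u)\,du+O(n^4). \tag{15}$$

Indeed, the error from the interior quantile cells is at most the variation of $u^2$ over them, and each of the two extreme cells contributes $O(n^4)$.

The support of $p$ has four parts:

- a *plateau* of $M$ words of weight 1;
- a *background* of $M$ words with weights $u_j^2$;
- for each $1\le k\le k_1$, a set of $\lfloor N/(k_1n^8)\rfloor$ words of weight $k/\lambda$, where $k_1=\lceil\lambda n^7\rceil$;
- one word carrying the remaining probability.

The first three parts have total probability at most $0.244+o(1)$, so the last word has probability at least $2/3$. Label $p$ optimally, so that $L(p)=\sum_yp(y)T(y)$.

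*Splitting the plateau.* Let $h=\eta/B$, where $\eta>0$ is a small constant. The implied constants below do not depend on $\eta$. Sort the plateau by $T$. Give its first half the weight $1+h$ and its second half the weight $1-h$, and call the result $p''$.

By (13), the values of $T$ on the first and last quarters of the plateau are separated by at least $c\sqrt n$. Thus (14) gives $L(p'')\le L(p)-ch\sqrt n$. By Lemma 1, the entropy changes by only $O(h)$. For large $n$, therefore,

$$C^*(p'')\le C^*(p)-ch\sqrt n. \tag{16}$$

*Hiding the split.* Let $\rho_0$ put mass $\frac12$ at each of $\sqrt{1\pm h}$ and mass $-1$ at 1. Taylor's formula gives

$$\Big|\int G\,d\rho_0\Big|=O\Big(h^2\max_{|v-1|\le h}\big(|G'(v)|+|G''(v)|\big)\Big).$$

Apply this to translates of $\Lambda_B$ and of its primitive. By (4),

$$|(\rho_0*\Lambda_B)(u)|=O(\eta^2)\gamma(u),\qquad\Big|\int_{-\infty}^u\rho_0*\Lambda_B\Big|=O(\eta h)\gamma(u).$$

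For small $\eta$, the function $\tilde\gamma=\gamma-\rho_0*\Lambda_B$ is thus a probability density between $\gamma/2$ and $2\gamma$. Since $\gamma$ changes by at most a factor $e$ over a distance $1/B$, corresponding quantiles of $\gamma$ and $\tilde\gamma$ differ by $O(\eta h)$.

Obtain $w'$ from the weights of $p''$ by replacing the background with the squared midpoint quantiles of $\tilde\gamma$. Let $\mathcal M$ consist of the plateau and the background. For $F\in\mathcal F$ and for $F(w)=w$,

$$\sum_{y\in\mathcal M}\big(F(w'(y))-F(w(y))\big)=M\int F(u^2)\,d(\rho_0-\rho_0*\Lambda_B)+O(n^4)=O(n^4).$$

The first equality uses bounded variation for $F\in\mathcal F$, and (15) and its analogue for $\tilde\gamma$ for $F(w)=w$. The second uses Lemma 3. Lemma 4 with $\theta=0$ now shows that $p$ and $p'=w'/\sum_y w'(y)$ are indistinguishable.

Normalization changes each $\sqrt{w'(y)}$ by at most $N^{-1/2+o(1)}=o(h)$. Hence $d(p',p'')=O(\eta h)$, and Lemma 1 gives $|C^*(p')-C^*(p'')|=O(\eta h\sqrt n)$. For a small enough $\eta$, this is at most half the gap in (16). Finally, $h\sqrt n=\eta/(c_1\sqrt\lambda)$. ∎

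## VI. Applications

### A. Blind Source Separation

The linear model over a finite field is much cheaper to validate than the general one. There are at most $q^{n^2}$ candidate unmixing matrices. Reduce the error probability of the independence test of [6] to $q^{-n^2}/3$ by repetition, and run it on the same sample after applying each matrix. This tests the linear model with $O(\sqrt N\log^2N/\varepsilon^2)$ samples.

By Theorem 1, allowing arbitrary mixtures raises the cost at a fixed small $\varepsilon$ from $N^{1/2+o(1)}$ to $\Theta(N/\log N)$. Our proof uses a single product distribution for each $n$. The lower bound therefore holds even if the hypothesized source distributions are known in advance.

### B. Source Coding With Estimated Probabilities

In source coding, $C^*(p)$ is the least excess rate of an invertible transformation followed by separate coding of the components. The natural estimate is $C^*(\hat p_m)$, where $\hat p_m$ is the empirical distribution of exactly $m$ samples. This estimate can be optimistic, because the transformation also fits the sampling noise.

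**Theorem 3.** *For large $n$ and every $m\ge N$,*
$$\sup_p\,\mathbb E\,|C^*(\hat p_m)-C^*(p)|=\Theta\!\left(\sqrt{\frac{N\log N}m}\right).$$

**Proof.** Let $Z$ be binomial with mean $z>0$. Then $(\sqrt Z-\sqrt z)^4\le\min\{(Z-z)^2,(Z-z)^4/z^2\}$, which has mean $O(1)$. Hence $\mathbb E\,d(\hat p_m,p)=O(\sqrt{N/m})$, and Lemma 1 gives the upper bound.

For the lower bound take, as in [3], one word of probability $2/3$ and equal probabilities elsewhere. Every labeling of this $p$ is optimal, so $\mathbb E\sum_y\hat p_m(y)T(y)=L(p)$. By (13), there are $\lfloor N/8\rfloor$ disjoint pairs $(y,y')$ of light words with $T(y')-T(y)\ge c\sqrt n$. Exchange the labels of such a pair whenever $Z_{y'}>Z_y$.

The difference $Z_{y'}-Z_y$ is symmetric, with second moment $\Theta(m/N)$ and fourth moment $O(m^2/N^2)$. By Hölder's inequality, its positive part has mean at least $c\sqrt{m/N}$. Applying (14) to the relabeled empirical distribution gives

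$$\mathbb E\,L(\hat p_m)\le L(p)-c\sqrt{nN/m}.$$

By Lemma 1, the mean error in the entropy is only $O(\sqrt{N/m})$. ∎

In comparison, Algorithm 1 attains error $O(\sqrt{N/m})$ with high probability for $m\le N^{13/12}$.

## VII. Conclusion

We determined how much data is needed to validate generalized ICA over a fixed alphabet. Testing whether independent components exist takes $\Theta(N/(\varepsilon^2\log N))$ samples, the same order as learning the entire sorted distribution. Estimating the minimal redundancy takes $\Theta(N/\delta^2)$ samples. Unlike the entropy, it cannot be estimated to constant accuracy from $o(N)$ samples.

We did not optimize the exponent $1/25$, and the constants in the testing lower bound come from a compactness argument. Our results do not cover smaller accuracies or alphabets that grow with $n$.

## Appendix

We use the following theorem of Valiant and Valiant [10]. Let $\Phi$ be a sum of at most $N$ independent random vectors in $\mathbb R^K$, each equal to zero or to a standard basis vector. Let $\sigma^2$ be the least eigenvalue of its covariance matrix. Take a Gaussian vector with the same mean and covariance, and round it to the nearest lattice point. Its total variation distance from $\Phi$ is

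$$O\big(K^{4/3}\sigma^{-1/3}(\log N)^{2/3}\big). \tag{17}$$

**Proof of Lemma 4.** Independent Poisson counts with means $\lambda w'(y)$ describe a sample from $p'$ of Poisson size with mean $\lambda\sum_y w'(y)$. By Condition 3, this mean differs from $\lambda N$ by at most $\lambda N^{o(1)}=o(\sqrt{\lambda N})$. We may therefore use $w'$ without normalizing it, at a cost of $o(1)$ in total variation.

The *profile* records, for each $k$, the number of words observed $k$ times. After a random relabeling, the law of the sample given its profile does not depend on the weights. It suffices to compare the two profiles.

By (3), $k_1\le N^{1/12}$ for large $n$. By Condition 1 and Chernoff's bound, all counts in $\mathcal M$ lie in $[k_0,k_1]$ with probability $1-o(1)$. Indeed, $k_1\ge n^6$, every mean is at most $k_1/n^2$, and if $k_0>0$ then every mean is at least $n^2k_0$.

For $k_0<k\le k_1$, call a word outside $\mathcal M$ *$k$-active* if $k\le\lambda w(y)<k+1$ and $Z_y\in\{k-1,k\}$. A word whose mean lies in this interval is active with probability at least $c/\sqrt k$. By Condition 2 and Chernoff's bound, with probability $1-o(1)$ there are at least

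$$A=N^{1-o(1)}k_1^{-3/2}$$

active words for every $k$.

Condition on the sets of active words and on the counts of all other words outside $\mathcal M$. This information has the same law under $w$ and $w'$. Given it, the remaining counts are independent, and a $k$-active word has count $k$ with probability $\lambda w/(\lambda w+k)\in[\frac12,\frac23]$.

For $k_0<k\le k_1$, let $\Phi_k$ be the number of words with count $k$ that are active or belong to $\mathcal M$. When the counts in $\mathcal M$ lie in $[k_0,k_1]$, the vector $\Phi$ and the conditioning determine the profile.

Let $\Sigma$ be the conditional covariance of $\Phi$ under either list. For any vector $z$, with the convention $z_{k_0}=0$, the active words alone give

$$z^\top\Sigma z\ge\frac{2A}9\sum_k(z_k-z_{k-1})^2\ge\frac{2A}{9k_1^2}\sum_kz_k^2 .$$

Thus $\sigma^2\ge N^{17/24-o(1)}$, and the error (17) is at most $N^{1/9-17/144+o(1)}=o(1)$.

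It remains to compare the two Gaussians. The active words contribute equally to both. A word of $\mathcal M$ contributes $\psi_k$ to the mean and $\mathbf 1\{k=l\}\psi_k-\psi_k\psi_l$ to the covariance. By Condition 3, the means and the covariances differ entrywise by at most $N^{o(1)}$.

Standardize both Gaussians by one of the two covariance matrices. The means then differ in Euclidean norm by at most $N^{o(1)}\sqrt{k_1}/\sigma=o(1)$. The covariances differ in Frobenius norm by at most $N^{o(1)}k_1/\sigma^2=o(1)$. The relative entropy between the Gaussians is therefore $o(1)$, and Pinsker's inequality completes the proof. ∎
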